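# The Price of Bounded Unobservability in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study finite Markov decision processes in which at most $m$ states share an observation. For every fixed $m\ge2$ we determine how much memory is needed to reach a target within $k$ steps with probability within $\varepsilon$ of the optimum. In the worst case it is

$$\Theta\big((k/\varepsilon)^{(m-1)/2}\big)$$

states. The lower bound is unconditional. It holds for randomized policies that are given the time and the current observation for free, and its proof rests on a weak type estimate for the heat equation. We construct a policy of the optimal size in time almost linear in its description. Under the Strong Exponential Time Hypothesis the exponent of $1/\varepsilon$ cannot be lowered, even if only the value is required.

## 1 Introduction

### 1.1

This paper is about the cost of a small amount of uncertainty. A controller moves on a graph with random transitions and sees only the color of the current vertex. It has to reach a target in $k$ steps. If colors identify vertices, it needs no memory besides a clock. For arbitrary colorings the optimization problem is PSPACE-complete [PT87].

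Burago, de Rougemont and Slissenko [BdRS96] proposed to interpolate between these cases by the *multiplicity* $m$, the largest number of vertices of one color. We follow the later account with Beauquier [BBdRS05]. The model contains all partially observed processes with $m$ hidden states, and also allows an arbitrarily large visible component. These authors prove that exact optimization is NP-hard for $m=3$, and that for fixed $m$ an $\varepsilon$-optimal policy can be computed in polytime. For each color and time, their algorithm tabulates the value on about $(k/\varepsilon)^{m-1}$ conditional distributions. Their policy keeps track of the exact conditional distribution. The usual guarantees for grid and point-based methods [Lov91], [PGT03], [HLR07] also have errors linear in the mesh, and so have exponent $m-1$ in $1/\varepsilon$.

The paper [BBdRS05] also shows that finite memory may be insufficient for exact optimality. This raises the question of how much memory and time bounded uncertainty really requires. We show that each additional vertex of a color costs $\frac12\log_2(k/\varepsilon)$ bits of memory, up to an additive term depending only on $m$. We also find the exact exponent of $1/\varepsilon$ in the running time.

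Several earlier results are close to ours. The exponent $(m-1)/2$ governs the approximation of convex bodies by polytopes [Dud74], [BI75]. Our upper bound applies this construction, and its fast versions [AdFM17], [AdFM18], to the vector recursion of Smallwood and Sondik [SS73]. The same exponent is known to be optimal for a *single* quantization of a channel with $m$ inputs [Tal17], [KT19].

The main difficulty is to prove that the losses of $k$ successive quantizations must add up. A policy chooses its own past roundings, so it might keep its estimates on a sparse, moving set that is cheap to round again. Such savings do occur in hypothesis testing with finite memory, a subject going back to [HC70]. From $n$ tosses, a coin of bias slightly above $n^{-1/3}$ can be recognized with very few states, whereas bias $n^{-1/2}$ requires $n^{\Omega(1)}$ states [BGW20], [BGZ21]. Other limits on finite memory control, based on Fano's inequality, appear in [KES26]. To our knowledge, matching bounds in the horizon and the precision were not known for any $m\ge2$.

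### 1.2

Section 2 fixes the model and the measure of memory. Section 3 states the three theorems.

In section 4 we construct small policies.

Section 5 contains the main argument, the lower bound on memory. We show that the estimates of any nearly optimal policy, just before they are rounded, are close in total variation to a Gaussian vector at most times. The key step combines a weak $L^1$ bound with positivity. We borrow this device from geometric measure theory [All86], [DPR16]. The section ends with the discounted case.

In section 6 we prove the lower bounds on time and say what remains open.

## 2 Main Notions

### 2.1 Uncertainty Model.

An *MDP-graph* $G$ consists of:

- finite sets $V$ of vertices, $A$ of actions and $C$ of colors;
- a coloring $clr:V\to C$;
- rational probabilities $\rho(uv,a)$ of moving from $u$ to $v$ under action $a$;
- an initial distribution $s$ and a target set $T\subseteq V$.

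The graph has *multiplicity* $m$ if each color has at most $m$ vertices. We write $|G|$ for the length of a description that lists the nonzero probabilities.

A *policy* $\sigma$ chooses an action from the sequence of colors seen so far. Its *reliability* $R_k(\sigma)$ is the probability of visiting $T$ within $k$ steps. Put $p_k^{opt}=\max_\sigma R_k(\sigma)$. The policy is *$\varepsilon$-optimal* if $R_k(\sigma)\ge p_k^{opt}-\varepsilon$. Decisions after a visit to $T$ do not matter, so we assume that $T$ is one absorbing vertex with its own color.

Throughout, $m\ge2$ is fixed and

$$d=m-1 .$$

Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ may depend on $m$.

### 2.2 Policies and Their Memory.

Let $c_t$ and $a_t$ be the color and the action at time $t$. A policy has *width* $w$ if it can be executed with a register $q_t\in\{1,\dots,w\}$ such that:

- $q_0$ is a function of $c_0$;
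- $a_t$ is a function of $(t,c_t,q_t)$;
- $q_{t+1}$ is a function of $(t,c_t,q_t,a_t,c_{t+1})$.

In particular, the F-policies and FT-policies of [BBdRS05] with $w$ states have width $w$. The policy is *stationary* if these functions do not depend on $t$.

In a *randomized* policy each function may also use fresh random coins. Since time is an argument, fixing all coins in advance gives a deterministic policy of the same width. Some choice of the coins does not decrease $R_k$. It therefore suffices to prove lower bounds on width for deterministic policies.

Let $w_m(k,\varepsilon)$ be the least $w$ such that every MDP-graph of multiplicity $m$ has an $\varepsilon$-optimal policy of width $w$ for horizon $k$.

### 2.3 Repetition of a Graph.

The following standard amplification will be used twice.

**Lemma 1** *Let $G$ have multiplicity $m$, let $0<g\le p\le1$, and let $k,r\ge1$ be integers. There is a graph $G'$ of multiplicity $m$, absorbed after $k'=r(k+1)$ steps, with the following properties.*

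*(i) If $p_k^{opt}\ge p$ in $G$, then $p_{k'}^{opt}\ge1-e^{-rg^2/2}$ in $G'$.*

*(ii) If all policies have $R_k\le p-g$ in $G$, then all policies have $R_{k'}\le e^{-rg^2/2}$ in $G'$. The same implication holds for policies of any given width.*

*The size of $G'$ is $r^2(k|G|\log 2r)^{O(1)}$.*

**Proof.** Run $G$ afresh $r$ times, for $k$ steps each time, with one extra step after each run. Record in the colors the time and the number of successful runs. At the end go to the target if this number is at least $(p-g/2)r$, and to a trap otherwise.

Conditionally on the previous runs, a policy of width $w$ acts during the current run as a policy of width $w$ on $G$. Both assertions follow from the Azuma–Hoeffding inequality. □

## 3 Bounded Unobservability

### 3.1 Memory of near-optimal policies.

**Theorem 1** *For $k\ge4m+2$ and $0<\varepsilon\le1/2$,*

$$w_m(k,\varepsilon)=\Theta\big((k/\varepsilon)^{d/2}\big).$$

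*Moreover, for every $\eta\in(0,1/2)$ there is $\kappa>0$ with the following property. For every $k\ge1$, some graph of multiplicity $m$ has $p_k^{opt}\ge1-\eta$, while all its policies of width less than $\kappa k^{d/2}$ have reliability at most $\eta$.*

The graphs in the lower bound have two actions. Their size is polynomial in $k/\varepsilon$, with degree independent of $m$.

### 3.2 Complexity of optimization.

**Theorem 2** *For every fixed $\alpha>0$, an $\varepsilon$-optimal deterministic policy of width $O((k/\varepsilon)^{d/2})$, together with an $\varepsilon$-approximation of $p_k^{opt}$, can be computed with*

$$O\big(|G|\,k\,(k/\varepsilon)^{d/2+\alpha}\big)$$

*operations.*

Operations are counted in the real RAM model of computational geometry, because we use a data structure stated in that model. The bound on the width does not depend on this structure.

The Strong Exponential Time Hypothesis (SETH) says that for every $\alpha>0$ there is $q$ such that $q$-SAT with $n$ variables cannot be solved in time $O(2^{(1-\alpha)n})$. We understand it in the same machine model as the algorithm under discussion.

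**Theorem 3** *Assume SETH, and consider graphs of multiplicity $m$.*

*(i) For no $\alpha>0$ can $p_k^{opt}$ be approximated within $\varepsilon$ in time $(|G|k)^{O(1)}(1/\varepsilon)^{d/2-\alpha}$.*

*(ii) If $p_k^{opt}$ can be approximated within $1/3$ in time $O(|G|^xk^y)$, where $x,y\ge0$, then $2x+y\ge d/4$.*

Thus the degree of the running time must grow linearly with $m$, even for constant error.

## 4 Constructing Policies of Small Width

### 4.1 Selection of vectors.

The next lemma is the construction of [Dud74], [BI75], carried out with an approximate oracle. The use of directional queries to handle Minkowski sums follows [AdFM18]. We write $|\cdot|$ for the Euclidean norm.

**Lemma 2** *Let $B\subseteq[0,1]^m$ be nonempty and compact, and let $0<\delta\le1/2$. Suppose that an oracle returns, for each $u\in\mathbb R^m$, a point $v\in B$ with*

$$\langle u,v\rangle\ge\max_{y\in B}\langle u,y\rangle-\delta\|u\|_1 .$$

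*Then one can select a set $S$ of $O(\delta^{-d/2})$ answers of the oracle such that, for all $u$,*

$$\max_{v\in S}\langle u,v\rangle\ge\max_{y\in B}\langle u,y\rangle-O(\delta)|u| . \tag{1}$$

*This takes $\delta^{-d/2}\log^{O(1)}(2/\delta)$ calls and operations.*

**Proof.** Let $K=\operatorname{conv}B$. Take a $\sqrt\delta$-net of the boundary of $[-1,2]^m$ with $O(\delta^{-d/2})$ points. For each point $z$ of the net we first find a small set $B_z\subseteq B$ with

$$\operatorname{dist}(z,\operatorname{conv}B_z)\le\operatorname{dist}(z,K)+O(\delta). \tag{2}$$

We use the formula $\operatorname{dist}(z,\operatorname{conv}B')=\max_{|u|\le1}\min_{v\in B'}\langle u,z-v\rangle$, valid for every nonempty compact $B'$.

Run the ellipsoid method starting from the unit ball. If the current center $u_j$ is outside the ball, separate it from the ball. Otherwise obtain the oracle's answer $v_j$, and discard the points $u$ with $\langle u-u_j,z-v_j\rangle<0$. Every such point satisfies

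$$\langle u,z-v_j\rangle<\langle u_j,z-v_j\rangle\le\operatorname{dist}(z,K)+O(\delta).$$

After $O(\log(2/\delta))$ steps the volume is less than $\delta^m$ times that of the unit ball. Let $B_z$ be the set of answers received.

For any $u^*$ in the unit ball, the ball with center $(1-\delta)u^*$ and radius $\delta$ lies in the unit ball. By volume, it contains a point discarded at some oracle step $j$. That point is within $2\delta$ of $u^*$, so $\langle u^*,z-v_j\rangle\le\operatorname{dist}(z,K)+O(\delta)$. This proves (2).

By Carathéodory's theorem, at most $m+1$ points of $B_z$ suffice for (2). Find them by enumeration. Let $S$ consist of these points, for all $z$.

Now let $|u|=1$, and let $y$ maximize $\langle u,\cdot\rangle$ on $K$. The ray from $y$ in direction $u$ meets the boundary of $[-1,2]^m$ at a point $z_0=y+\lambda u$ with $\lambda\ge1$. Choose $z$ in the net with $|z-z_0|\le\sqrt\delta$. By (2), some $y'\in\operatorname{conv}S$ satisfies $|z-y'|^2\le|z-y|^2+O(\delta)$. With $\xi=y-y'$ this reads $2\langle z-y,\xi\rangle+|\xi|^2\le O(\delta)$. Hence

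$$\lambda\langle u,\xi\rangle=\langle z-y,\xi\rangle+\langle z_0-z,\xi\rangle\le O(\delta)-\tfrac12|\xi|^2+\sqrt\delta\,|\xi|\le O(\delta),$$

which gives (1). □

### 4.2 Proof of theorem 2.

We use the following result of Arya, da Fonseca and Mount [AdFM17], [AdFM18].

> For fixed $m$ and $\alpha>0$, a set $S$ of $n$ points of $\mathbb R^m$ can be preprocessed in time $O(n\log(1/\delta)+\delta^{-(m-1)/2-\alpha})$ for the following queries. Given a direction, return in time $O(\log^2(1/\delta))$ two points of $S$ whose width in that direction is at least $1-\delta$ times the width of $S$.

For $S\subseteq[0,1]^m$, the higher of the two points is a valid oracle answer in the sense of Lemma 2.

Pad every color to $m$ vertices with unreachable absorbing vertices. Let $M_{acc'}$ be the $m\times m$ matrix of transition probabilities from color $c$ to color $c'$ under action $a$. For every $u\in\mathbb R^m$,

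$$\sum_{c'}\|M_{acc'}^\top u\|_1\le\|u\|_1. \tag{3}$$

Let $p\ge0$ be a vector of masses on the vertices of color $c$. Denote by $F_h(c,p)$ the largest mass that a policy brings to $T$ in $h$ steps. Then

$$F_{h+1}(c,p)=\max_a\sum_{c'}F_h(c',M_{acc'}^\top p),\qquad p_k^{opt}=\sum_cF_k(c,s|_c). \tag{4}$$

**Algorithm.** Let $S_0(c)$ contain only the indicator vector of $T$ on color $c$. Given the sets $S_h(c')$, consider

$$B_{h+1}(c)=\Big\{\sum_{c'}M_{acc'}v_{c'}\ :\ a\in A,\ v_{c'}\in S_h(c')\Big\}\subseteq[0,1]^m .$$

We do not list this set. To answer a query $u$ about it, query each $S_h(c')$ in direction $M_{acc'}^\top u$, form the corresponding sum, and take the best action $a$. By (3), the error is at most $\delta\|u\|_1$.

Apply Lemma 2 to this oracle. Round the coordinates of the selected vectors down to multiples of $\delta$, and call the result $S_{h+1}(c)$. With each vector store the action $a$ and the vectors $v_{c'}$ that produced it.

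**The policy.** At time $t$ and color $c$, the register holds an element of $S_{k-t}(c)$. Initially this is the element maximizing $\langle s|_c,\cdot\rangle$. The policy makes the stored action and, on seeing $c'$, passes to the stored $v_{c'}$. Its width is $O(\delta^{-d/2})$.

By induction on $h$, each $v\in S_h(c)$ is coordinatewise at most the vector of success probabilities of the policy started from $v$. A second induction, using (1), (3) and (4), gives

$$\max_{v\in S_h(c)}\langle p,v\rangle\ge F_h(c,p)-O(h\delta)\|p\|_1\qquad(p\ge0).$$

So the number $\sum_c\max_{v\in S_k(c)}\langle s|_c,v\rangle$ lies between $p_k^{opt}-O(k\delta)$ and the reliability of the policy. Take $\delta$ to be a small constant times $\varepsilon/k$.

A query to $B_{h+1}(c)$ requires one directional query for each nonzero block $M_{acc'}$. Summing over colors and times gives the stated number of operations. □

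## 5 Limits of Finite Memory Policies

### 5.1 Construction of the MDP-graph.

Let $k\ge4m+2$, and put

$$n=\Big\lfloor\frac{k-2}{2m}\Big\rfloor,\qquad \tau=\frac1n .$$

Then $n\ge2$ and $n\ge k/(4m)$. We first describe an ideal process with real observations, and then discretize it.

A hidden value $\theta$ is drawn uniformly from $\{0,\dots,d\}$ and never changes. The process starts at a color called *blank*. From blank, one of two things happens.

- With probability $1-1/n$ there is a *round*. A fresh Gaussian vector $Z\in\mathbb R^d$ with covariance $\tau I$ is drawn. Its mean is $0$ if $\theta=0$, and $\tau$ times the $\theta$th unit vector otherwise. Its coordinates are shown one per step, and then blank is shown again. A round takes $m$ steps.
- With probability $1/n$ there is a *question*. A uniform pair $(i,y)\in\{1,\dots,d\}\times[0,1]$ is shown. If $\theta=0$, action $0$ now leads to the target with probability $y$. If $\theta=i$, action $1$ leads to the target with probability $1-y$. All other outcomes lead to a trap.

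Actions matter only at the question. A question asked after $j$ rounds is resolved at time $jm+2$. This is within the horizon for all $j\le2n$.

From now on **all expectations are taken under $\theta=0$**, and functions of vectors act coordinatewise. Let $Z_1,Z_2,\dots$ be the vectors of the rounds. The likelihood ratios of $\theta=1,\dots,d$ against $\theta=0$ form the vector

$$\Lambda_j=\exp(Z_1+\dots+Z_j-j\tau/2).$$

Given a question after $j$ rounds, the probability of success of an answer $a$ is

$$\frac1m\,\mathbf E\big[y\,\mathbf 1_{a=0}+(1-y)\Lambda_j^i\,\mathbf 1_{a=1}\big]. \tag{5}$$

Its maximum is $\frac1{md}\sum_i\mathbf Ef(\Lambda_j^i)$, where

$$f(x)=\int_0^1\max\{y,(1-y)x\}\,dy=\frac x2+\frac1{2(1+x)},\qquad f''(x)=\frac1{(1+x)^3}.$$

**Discretization.** Let $1/\beta$ be an integer with $k\beta\le1$. Clip the Gaussian coordinates to $[-1/\beta,1/\beta]$. Round them, and $y$, to multiples of $\beta$. Replace every transition distribution by a rational one within $\beta$ in total variation.

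This gives a finite graph $G$. Apart from the target and the trap, a vertex is a pair (displayed symbol, $\theta$), and its color is the symbol. During a round the symbol includes the index of the coordinate. So $G$ has multiplicity $m$ and $O(\beta^{-2})$ vertices.

A policy for $G$ can be used in the ideal process by rounding the observations. Its reliability then changes by $O(k\beta)$.

Conversely, apply the optimal rule for (5) to the rounded data. Under each $\theta$, clipping occurs within the horizon with probability $O(k\beta^2)$. Without clipping, the computed likelihood ratios have relative error $O(k\beta)$, and $y$ has error at most $\beta$. By (5), this rule loses $O(k\beta)$.

Take $\beta$ to be a sufficiently small constant times $\varepsilon/k$. Then every $\varepsilon$-optimal policy for $G$ is $2\varepsilon$-optimal in the ideal process.

### 5.2 The loss of a policy.

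Fix a deterministic $\varepsilon$-optimal policy of width $w$. Let $Q_j$ be its register at blank after $j$ rounds. Then

$$Q_0\text{ is constant},\qquad Q_j\text{ is a function of }(Q_{j-1},Z_j),\qquad Q_j\text{ takes at most }w\text{ values}. \tag{6}$$

The function may depend on $j$. Put

$$L_j=\mathbf E[\Lambda_j\mid Q_j],\qquad \Delta_j=\sum_{i=1}^d\mathbf E\big[f(\Lambda_j^i)-f(L_j^i)\big].$$

By Jensen's inequality, $\Delta_j\ge0$.

The answer to a question after $j$ rounds depends only on $(Q_j,i,y)$. We may therefore replace $\Lambda_j$ by $L_j$ in (5). So the policy loses at least $\Delta_j/(md)$ on such a question.

For each $j\in[n,2n]$, the question comes after exactly $j$ rounds with probability $\frac1n(1-\frac1n)^j\ge\frac1{16n}$. The total loss is at most $2\varepsilon$. Hence

$$\Delta_N\le32\,md\,\varepsilon\qquad\text{for some }N\in[n,2n]. \tag{7}$$

**Proposition 1** *There are constants $\Delta^*,\kappa^*>0$, depending only on $d$, with the following property. If $n\ge2$, $n\le N\le2n$, the sequence $(Q_j)$ satisfies (6), and $\Delta_N\le\Delta^*$, then*

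$$\Delta_N\ge\kappa^*\,n\,w^{-2/d}.$$

### 5.3 Proof of proposition 1.

Just before the $j$th compression, the policy's likelihood ratios are

$$\hat L_j=\mathbf E[\Lambda_j\mid Q_{j-1},Z_j]=L_{j-1}\exp(Z_j-\tau/2).$$

By (6), $L_j=\mathbf E[\hat L_j\mid Q_j]$. Pass to logarithms:

$$Y_j=\ln L_j+j\tau/2,\qquad \hat Y_j=\ln\hat L_j+j\tau/2,\qquad D_j=\hat Y_j-Y_j .$$

Then $Y_0=0$, the vector $Y_j$ takes at most $w$ values, and

$$\hat Y_j=Y_{j-1}+Z_j,\qquad \mathbf E\big[e^{D_j^i}\mid Q_j\big]=1. \tag{8}$$

So Gaussian steps alternate with roundings $\hat Y_j\mapsto Y_j$. We measure the roundings by

$$\varphi(x)=e^x-1-x,\qquad \Phi_j=\sum_i\varphi(D_j^i),\qquad J=\sum_{j=1}^N\mathbf E\,\Phi_j .$$

The limits in Claims 1 and 2 are uniform in $n$, $N$, $w$ and $(Q_j)$.

**Claim 1** *$J\to0$ as $\Delta_N\to0$.*

**Proof.** By (8), $\mathbf E\varphi(D_j^i)=-\mathbf ED_j^i=\mathbf EY_j^i-\mathbf EY_{j-1}^i$. Put $\psi(x)=x-1-\ln x$. Since $\mathbf E\ln\Lambda_N^i=-N\tau/2$ and $\mathbf E\Lambda_N^i=\mathbf EL_N^i=1$, summation gives

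$$J=\sum_i\mathbf E\big[\psi(\Lambda_N^i)-\psi(L_N^i)\big].$$

For $K>1$, let $\psi_K$ agree with $\psi$ on $[1/K,K]$ and continue along the tangents outside this interval. Then $0\le\psi_K\le\psi$. Both $\psi-\psi_K$ and $K^2(1+K)^3f-\psi_K$ are convex. Jensen's inequality and the martingale property of $\Lambda_j$ give

$$J\le K^2(1+K)^3\Delta_N+d\,\mathbf E(\psi-\psi_K)(\Lambda_{2n}^1).$$

The variable $\Lambda_{2n}^1$ is lognormal, and its law does not depend on $n$. By dominated convergence the last term tends to $0$ as $K\to\infty$. Choose $K$ first, and then $\Delta_N$. □

Let $\gamma_t$ be the centered Gaussian density on $\mathbb R^d$ with covariance $tI$. Put $\Gamma(t,x)=\gamma_t(x)$ for $t>0$, and $\Gamma(t,x)=0$ for $t\le0$. We use the parabolic Calderón–Zygmund estimate ([FR66]; see also [Ste93], Ch. I, §5).

> For every smooth compactly supported $F$ on $\mathbb R^{1+d}$, all spatial indices $i,i'$, and every $\lambda>0$,
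> $$\operatorname{vol}\{|\partial_i\partial_{i'}(\Gamma*F)|>\lambda\}\le O(\|F\|_1/\lambda). \tag{9}$$

Here the convolution and the volume are in space and time, and the constant depends only on $d$.

The estimate extends to a finite signed measure $\mu$ carried by finitely many planes $t=\text{const}$, with the total variation of $\mu$ in place of $\|F\|_1$. To see this, truncate and mollify $\mu$, obtaining functions $F_l$ whose $L^1$ norms are at most its total variation. For $(t,x)$ off these planes, the kernel $\partial_i\partial_{i'}\Gamma(t-\cdot,x-\cdot)$ is bounded and uniformly continuous near the planes. Hence $\partial_i\partial_{i'}(\Gamma*F_l)\to(\partial_i\partial_{i'}\Gamma)*\mu$ almost everywhere, and Fatou's lemma applies.

For $1\le j\le n$ and $(j-1)\tau<t\le j\tau$, define the probability density

$$\nu_t(x)=\mathbf E\,\gamma_{t-(j-1)\tau}(x-Y_{j-1}).$$

In particular, $\nu_{j\tau}$ is the density of $\hat Y_j$.

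**Claim 2** *$\displaystyle\frac1n\sum_{j=1}^n\|\nu_{j\tau}-\gamma_{j\tau}\|_1\to0$ as $J\to0$.*

**Proof.** On each interval $((j-1)\tau,j\tau]$, both $\nu_t$ and $\gamma_t$ evolve by Gaussian convolution, which does not increase their $L^1$ distance. It therefore suffices to bound $\|\gamma-\nu\|_{L^1(\Pi)}$, where $\Pi=(0,1)\times\mathbb R^d$.

By (8), for $t>j\tau$ we have $\mathbf E\gamma_{t-j\tau}(x-\hat Y_j)=\mathbf E\gamma_{t-(j-1)\tau}(x-Y_{j-1})$. Telescoping gives

$$\gamma_t(x)-\nu_t(x)=\sum_{j\ge1,\ j\tau<t}\mathbf E\big[\gamma_{t-j\tau}(x-\hat Y_j)-\gamma_{t-j\tau}(x-Y_j)\big]. \tag{10}$$

Fix $j$ and omit it from the notation. Let $u$ be a smooth function with bounded first and second derivatives. By (8), $\langle e^D-1,\nabla u(Y)\rangle$ has mean zero. So $\mathbf E[u(\hat Y)-u(Y)]$ is the mean of

$$u(Y+D)-u(Y)-\langle e^D-1,\nabla u(Y)\rangle. \tag{11}$$

*Case $\|D\|_\infty\le1$.* Taylor's formula writes (11) as

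$$-\langle\varphi(D),\nabla u(Y)\rangle+\int_0^1(1-r)\,\langle D,\nabla^2u(Y+rD)D\rangle\,dr .$$

Since $\varphi(x)\ge x^2/3$ on $[-1,1]$, the coefficients of the derivatives of $u$ have total absolute value $O(\Phi)$.

*Case $\|D\|_\infty>1$.* Write (11) as

$$\int_0^1\langle D,\nabla u(Y+rD)\rangle\,dr-\langle e^D-1,\nabla u(Y)\rangle .$$

Here $\Phi\ge1/e$. For all real $x$ we have $|x|\le1+\varphi(x)$ and $|e^x-1|\le|x|+\varphi(x)$. So the coefficients again total $O(\Phi)$.

Thus $\mathbf E[u(\hat Y_j)-u(Y_j)]$ is a sum of integrals of first and second derivatives of $u$ against signed measures. These measures do not depend on $u$, and their total variation is $O(\mathbf E\Phi_j)$. Place them on the plane $t=j\tau$ and sum over $j$. Then (10) becomes

$$\gamma-\nu=h_1+h_2,\qquad h_1=\sum_i\partial_i\Gamma*\mu_i,\qquad h_2=\sum_{i,i'}\partial_i\partial_{i'}\Gamma*\mu_{ii'},$$

where all the measures have total variation $O(J)$.

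Since $\|\partial_i\gamma_t\|_1=O(t^{-1/2})$ is integrable on $(0,1)$, we have $\|h_1\|_{L^1(\Pi)}=O(J)$. The corresponding integral for $h_2$ diverges, but (9) gives

$$\operatorname{vol}\{|h_2|>\lambda\}=O(J/\lambda).$$

Now we use positivity. Since $\nu\ge0$,

$$(\gamma-\nu)^+\le|h_1|+\min\{\gamma,|h_2|\}.$$

The functions $\gamma$ and $\nu$ have the same integral over $\Pi$. Therefore

$$\tfrac12\|\gamma-\nu\|_{L^1(\Pi)}=\int_\Pi(\gamma-\nu)^+\le O(J)+\int_0^\infty\min\big\{\operatorname{vol}(\Pi\cap\{\gamma>\lambda\}),\ O(J/\lambda)\big\}\,d\lambda .$$

The first entry of the minimum is a fixed function of $\lambda$ with integral $1$. By dominated convergence, the right side tends to $0$ with $J$. □

**Claim 3** *There is an absolute constant $\kappa_0>0$ such that, for $0<r\le1$,*

$$\Delta_N\ge\kappa_0r^2\sum_{j=1}^n\mathbf{Prob}\big(\hat Y_j\in[0,1]^d,\ \|D_j\|_\infty\ge r\big).$$

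**Proof.** For $0\le j\le N$ put $X_j=\Lambda_N^1/\Lambda_j^1$ and $f_j(x)=\mathbf Ef(xX_j)$. These functions are convex. They satisfy

$$f_N=f,\qquad f_0(1)=\mathbf Ef(\Lambda_N^i),\qquad \mathbf Ef_j(\hat L_j^i)=\mathbf Ef_{j-1}(L_{j-1}^i).$$

Consequently,

$$\Delta_N=\sum_{j=1}^N\sum_i\mathbf E\big[f_j(\hat L_j^i)-f_j(L_j^i)\big]=\sum_{j=1}^N\sum_i\mathbf E\int_{L_j^i}^{\hat L_j^i}(\hat L_j^i-x)f_j''(x)\,dx. \tag{12}$$

The linear term of Taylor's formula has disappeared because $L_j=\mathbf E[\hat L_j\mid Q_j]$. Each integral in (12) is nonnegative.

The variable $\ln X_j$ has mean in $[-1,0]$ and variance at most $2$. So $|\ln X_j|\le3$ with probability at least $1/2$. It follows that $f_j''(x)=\mathbf E[X_j^2f''(xX_j)]$ is bounded below on $(0,3]$ by a positive absolute constant.

Suppose that $j\le n$, $\hat Y_j\in[0,1]^d$ and $|D_j^i|\ge r$. Then $\hat L_j^i\in[e^{-1/2},e]$, and

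$$|\hat L_j^i-L_j^i|\ge e^{-1/2}(1-e^{-r})\ge r/4 .$$

The part of the integration interval within $r/4$ of $\hat L_j^i$ lies in $(0,3]$. It contributes at least $\kappa_0r^2$. □

We finish the proof of the proposition. Choose $b>0$ such that $\gamma_t\ge b$ on $[0,1]^d$ for all $t\in[1/2,1]$. By Claims 1 and 2, we can choose $\Delta^*$ so that $\Delta_N\le\Delta^*$ implies

$$\sum_{j=1}^n\|\nu_{j\tau}-\gamma_{j\tau}\|_1\le bn/8 .$$

Define $r$ by $w(2r)^d=1/2$. The cubes of side $2r$ centered at the values of $Y_j$ cover at most half of $[0,1]^d$. For $n/2\le j\le n$, the vector $\hat Y_j$ lies in the uncovered part with probability at least $b/2-\|\nu_{j\tau}-\gamma_{j\tau}\|_1$. In that event $\|D_j\|_\infty\ge r$. Claim 3 now gives

$$\Delta_N\ge\kappa_0r^2\Big(\frac{bn}4-\frac{bn}8\Big)=\frac{\kappa_0b}{32}\,n\,(2w)^{-2/d}.\qquad\square$$

### 5.4 Proof of theorem 1.

The upper bound was proved in section 4.

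Put $\varepsilon_0=\min\{1/2,\ \Delta^*/(32md)\}$. For $\varepsilon\le\varepsilon_0$, inequality (7) and Proposition 1 give

$$\kappa^*nw^{-2/d}\le32\,md\,\varepsilon .$$

Since $n\ge k/(4m)$, we obtain $w=\Omega((k/\varepsilon)^{d/2})$.

For the second assertion, choose an integer $r$ with $e^{-r\varepsilon_0^2/2}\le\eta$. Put $k_0=\lfloor k/r\rfloor-1$. For large $k$, take the graph of subsection 5.1 for horizon $k_0$ and error $\varepsilon_0$. In this graph, every policy of width less than a suitable constant times $k_0^{d/2}$ loses more than $\varepsilon_0$. Apply Lemma 1 with $p=p_{k_0}^{opt}$ and $g=\varepsilon_0$. For the finitely many remaining $k$, the assertion is trivial once $\kappa k^{d/2}\le1$.

Finally, the case $\eta=1/5$ gives the lower bound on $w_m(k,\varepsilon)$ for $\varepsilon_0<\varepsilon\le1/2$. □

**Remark.** Consider any algorithm that keeps subsets $S_{h+1}(c)$ of the sets $B_{h+1}(c)$ of subsection 4.2, as exact and point-based value iteration do. Its sets define a policy of width $\max_{h,c}|S_h(c)|$. To certify a value within $\varepsilon$ of the optimum, it must therefore keep $\Omega((k/\varepsilon)^{d/2})$ vectors at some stage in the worst case, whatever its pruning rule.

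### 5.5 Discounting.

The same bound holds for infinite horizon with discounting. In this case the policy needs no clock.

**Corollary 1** *Let $k\ge4m+2$ and $\varepsilon\le\varepsilon_0/4$. Suppose that a first visit to $T$ at time $t$ pays $(1-1/k)^t$. Then every graph of multiplicity $m$ has an $\varepsilon$-optimal stationary randomized policy of width $O((k/\varepsilon)^{d/2})$. Some graphs require width $\Omega((k/\varepsilon)^{d/2})$, even for nonstationary policies.*

**Proof.** Put $\lambda=1-1/k$ and $\delta=\varepsilon/k$. Let $B(c)$ be the set of payoff vectors of all deterministic policies started at color $c$. It is compact, being a continuous image of the space of policies.

Apply Lemma 2 with an exact oracle. Inequality (1) holds in all directions, so it bounds the Hausdorff distance between the convex hulls. We get $S(c)\subseteq B(c)$ of size $O(\delta^{-d/2})$ such that each point of $B(c)$ is within $\delta$ of $\operatorname{conv}S(c)$.

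Away from the target, each $v\in S(c)$ has the form $\lambda\sum_{c'}M_{acc'}v_{c'}$ with $v_{c'}\in B(c')$. In state $v$ the policy makes action $a$. On seeing $c'$, it draws an element of $S(c')$ from a distribution whose mean is within $\delta$ of $v_{c'}$.

Let $E$ be the largest coordinate difference between a vector $v$ and the actual payoff vector from state $v$. Then $E\le\lambda(E+\delta)$, so $E\le(k-1)\delta$. The initial choice loses at most a further $\delta$. This proves the upper bound.

For the lower bound, take the graph of subsection 5.1 for error $4\varepsilon$. Under both criteria it is optimal to give the best answer to whatever question is asked. So the loss of a policy is a sum of nonnegative terms, one for each possible time of the question. Up to time $k$ the discount is at least $1/4$. An $\varepsilon$-optimal discounted policy is therefore $4\varepsilon$-optimal for $R_k$, and subsection 5.4 applies. □

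## 6 Complexity of Approximating the Value

### 6.1 Proof of theorem 3.

We use a theorem of Abboud, Bringmann, Hermelin and Shabtay [ABHS22].

> Under SETH, for every $\alpha>0$ there is $\beta>0$ such that Subset Sum with $n$ numbers and target $W$ cannot be solved in time $O(W^{1-\alpha}2^{\beta n})$.

In particular, time $W^{1-\alpha}(n\log W)^{O(1)}$ is impossible for every $\alpha>0$.

**Splitting the numbers.** Let the numbers be $z_1,\dots,z_n\le W$. Put $b=\lfloor W^{1/d}\rfloor+1$ and $\ell=n+1$. For $j\le n$, let $U_j\subseteq\mathbb Z^d$ consist of $0$ and the vector of base $b$ digits of $z_j$. Let

$$U_\ell=\Big\{-v\ :\ v\in\{0,\dots,nb\}^d,\ \sum_iv_ib^{i-1}=W\Big\}.$$

Each coordinate of such a $v$ is determined modulo $b$ by the preceding ones. So $U_\ell$ has at most $(n+1)^d$ elements and is easy to list. The instance is positive if and only if there are $u_j\in U_j$ with $u_1+\dots+u_\ell=0$.

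Give every vector $u$ an additional coordinate $u^0=-(u^1+\dots+u^d)$. Put $\zeta=1/(\ell dnb)$. Then $|\zeta u^\theta|\le1/\ell$ for all $\theta\in\{0,\dots,d\}$.

**The graph.** Its vertices are a target, a trap, and the pairs $(j,\theta)$ with $1\le j\le\ell$ and $0\le\theta\le d$. The pair $(j,\theta)$ has color $j$. The initial distribution is uniform on color $1$.

At color $j$ the actions are the elements of $U_j$. With probability $\exp(\zeta u^\theta-1/\ell)$, action $u$ leads from $(j,\theta)$ to $(j+1,\theta)$, or to the trap if $j=\ell$. Otherwise it leads to the target.

Until absorption the sequence of colors is fixed. So a policy is just a choice of $u_1,\dots,u_\ell$. If their sum is $\bar u$, its reliability is

$$1-\frac1{em}\sum_{\theta=0}^d\exp(\zeta\bar u^\theta).$$

We have $\sum_\theta\bar u^\theta=0$ and $|\zeta\bar u^\theta|\le1$. Recall that $e^x\ge1+x+x^2/3$ on $[-1,1]$. Thus the reliability equals $1-1/e$ if $\bar u=0$, and otherwise it is at most $1-1/e-g$, where

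$$g=\frac{\zeta^2}{3em},\qquad \frac1g=O(n^4W^{2/d}).$$

Round the probabilities to rationals with error at most $g/(10\ell)$. This changes every reliability by at most $g/10$. The resulting graph has multiplicity $m$ and size $(n\log W)^{O(1)}$.

**Assertion (i).** An approximation of $p_\ell^{opt}$ within $g/4$ decides the instance. We may assume $\alpha<d/2$. An algorithm as in (i) would then solve Subset Sum in time $W^{1-2\alpha/d}(n\log W)^{O(1)}$, contrary to SETH.

**Assertion (ii).** Choose a rational $p$ such that positive instances have optimum at least $p$, and negative ones at most $p-g/2$. Apply Lemma 1 with gap $g/2$ and $r=O(g^{-2})$, so that the new optimum is at least $0.9$ or at most $0.1$.

Up to factors $(n\log W)^{O(1)}$, the new horizon is $W^{4/d}$ and the new size is $W^{8/d}$. We need not write the graph out, since any entry of its description can be computed in time $(n\log W)^{O(1)}$. An algorithm as in (ii) therefore solves Subset Sum in time $W^{(8x+4y)/d}(n\log W)^{O(1)}$. Hence $8x+4y\ge d$. □

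### 6.2 Remarks.

**Remark 1.** For $m=2$ the reduction shows, without any hypothesis, that constructing an optimal policy is NP-hard. This answers the multiplicity part of the question posed after Theorem 10 of [BBdRS05]. A related NP-hardness result for two hidden environments is due to Raskin and Sankur [RS14].

**Remark 2.** The bounds on memory are tight in both $k$ and $\varepsilon$, and under SETH the bounds on time have matching exponents in $1/\varepsilon$. One gap remains. If $\varepsilon$ is constant and only the value is required, Theorem 2 gives a time exponent growing like $m/2$, while Theorem 3 forces only $m/4$. By Theorem 1, an algorithm that improves on the rate $m/2$ cannot list the states of a near-optimal policy.
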